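# Global training and posterior sampling of neural networks for high-dimensional classification tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average-case complexity of minimizing the regularized training loss of a neural network globally, and of sampling from its Bayesian posterior. Given $n$ samples from a Gaussian mixture in dimension $d$, we prove that both tasks take polynomial time once the weight decay exceeds a constant multiple of $\sqrt{(d/n)\log(en/d)}$. This holds for every smooth network of fixed size with first-layer biases, with no assumption on its population landscape. It extends to Gaussian multi-index models, given an estimate of the index space. The proof rests on the alignment of the Hessian's outliers with a low-dimensional subspace, and on the fact that its bulk is a copy of its bias block. Conversely, stable algorithms can fail to reach the minimum when the weight decay is a small multiple of $\sqrt{d/n}$, and even at constant weight decay when the biases are removed.

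## 1. Introduction

Two idealized procedures underlie much of the statistical theory of neural networks: minimizing a regularized empirical risk, and drawing the weights from a posterior. Neither is known to be computable in most cases of interest. Fitting even a network with one or three units is NP-hard (Blum and Rivest, 1992; Šíma, 2002). The relevant question is therefore an average-case one, recently formulated by Montanari and Zhou (2026): for a given data distribution, which values of the training error can be reached in polynomial time?

When $n$ is proportional to $d$, two kinds of landscape are expected:

1. *Trivial* ones, in which the empirical risk has essentially one minimum near each population minimum.
2. *Glassy* ones, in which sampling fluctuations create exponentially many minima and efficient algorithms stop above the lowest.

A large ratio $n/d$ does not decide between them. The population risk is invariant under rotations of the uninformative directions, so its minimizers can form spheres of dimension comparable to $d$. On such a sphere the fluctuations are all that remains.

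Existing guarantees exclude this possibility by hypothesis. Mei, Bai and Montanari (2018) transfer the critical points of a strongly Morse population risk to the empirical risk when $n\gtrsim d\log d$. In the proportional regime, Vilucchio et al. (2025) and Montanari and Saeed (2026) describe non-convex single-index models under stability conditions that must be checked model by model.

Less is known about sampling. Nickl and Wang (2024) obtain polynomial-time guarantees from local curvature and a warm start, while cold starts can take exponential time (Bandeira et al., 2023). McDonald and Barron (2024) sample two-layer networks on arbitrary data, but for the untempered posterior they need of order $n^2$ parameters.

Our starting point is the work of Ben Arous, Gheissari, Huang and Jagannath (2023) on the classification of Gaussian mixtures. They show that the blocks of the Hessian consist of a bulk and a few outliers, and that at low noise the outliers align with the span of the class means. The same span carries the finitely many summary statistics that describe stochastic gradient descent. They use this to locate the trajectory, which may end at a suboptimal classifier. Whether a general network can be globally optimized or sampled on such data has, to our knowledge, remained open.

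### 1.1. Our contributions

Let $\eta=\sqrt{(d/n)\log(en/d)}$. We prove the following for smooth networks of fixed width and depth.

1. On Gaussian mixtures, at any fixed noise level, global minimization and posterior sampling take polynomial time when the weight decay satisfies $\beta\gtrsim\eta$. In particular, $n=O(d)$ samples suffice for each fixed $\beta>0$.
2. On Gaussian multi-index data, both tasks reduce to estimating the index space to a dimension-free accuracy.
3. For stable algorithms, the threshold in item 1 is sharp up to its logarithmic factor, and the biases cannot be dispensed with.

Two further ingredients come from earlier work. Tsikouras et al. (2025), extending Mousavi-Hosseini et al. (2023), observed that trainable biases force second-order stationary points of a regularized *population* risk into the informative subspace. We use their identity to obtain convexity of the *empirical* problem. The strategy of enumerating a low-dimensional part and sampling the rest appears for Ising models in Koehler, Lee and Risteski (2022).

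## 2. Main results

Let $(y_i,x_i)_{i\le n}$ be i.i.d., with $x_i\in\mathbb R^d$ and $n\ge d$. A parameter is a triple
$$\theta=(W,b,v)\in\mathbb R^{K\times d}\times\mathbb R^K\times[-1,1]^q,$$
where $W$ and $b$ are the first-layer weights and biases, and $v$ collects all later layers. The loss on one sample is $\ell(Wx+b;v,y)$.

**Assumption 2.1.** For some $B\ge1$, we have $\ell\ge0$, $\ell(0;v,y)\le B$, and $\|\nabla_z^j\ell(z;v,y)\|_{\rm op}\le B$ for $1\le j\le4$. For $0\le j\le2$, the map $v\mapsto\nabla_z^j\ell(z;v,y)$ is $B(1+\|z\|)$-Lipschitz.

This covers the cross-entropy loss of any fixed architecture with sigmoid, tanh, softplus or GELU activations. It does not cover ReLU.

Let $\widehat R$ and $R$ be the empirical and population risks, and set
$$F(\theta)=\widehat R(\theta)+\frac\beta2\|W\|^2+\frac{\beta'}2\|b\|^2,\qquad \pi(d\theta)=\mathcal Z^{-1}e^{-nF(\theta)}d\theta .$$
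Throughout, $\beta\le1$ and $1/n\le\beta'\le\beta/4$. Thus the biases are penalized less than the weights, as they usually are in practice. For a log-loss, $\pi$ is the posterior under Gaussian priors on $W,b$ and a uniform prior on $v$. We write $\omega=n\eta^2$, and note that $\eta\le1$ and $\omega\ge d\vee\log(en)$.

**Definition 2.2.** An algorithm *solves* a data set if it performs each of the following tasks in time $\mathrm{poly}(n,1/\varepsilon)$.

1. For $\varepsilon\in(0,1)$, it returns $\theta$ with $F(\theta)\le\min F+\varepsilon$.
2. For $\varepsilon\in[e^{-\omega},1)$, it returns a sample whose law is within $\varepsilon$ of $\pi$ in total variation.
3. For $\varepsilon\in[e^{-\omega},1)$, it estimates $\mathcal Z$ to relative error $\varepsilon$, with probability $1-\varepsilon$.

Time counts real arithmetic operations and evaluations of $\ell$ and $\nabla_z\ell$. The degree of the polynomial depends on $K$, $q$ and the latent dimension $k$ introduced next.

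### 2.1. Classifying Gaussian mixtures

#### 2.1.1. Data model

Let $x=U+Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $(y,U)$. The law of $(y,U)$ is unknown. We require only that $\|U\|\le B$ and that $U$ lie in some subspace of dimension $k$. This includes every labelled $k$-component mixture with bounded means, such as the XOR mixture. Let $\kappa$ be the minimum of $1$ and the nonzero eigenvalues of $\mathbb E[UU^\top]$.

#### 2.1.2. Results and discussion

**Theorem 2.3.** *There are a constant $C_0=C_0(k,K,q,B)$ and an algorithm such that, whenever*
$$\beta\ge C_0\min\{\eta/\sqrt\kappa,\ \sqrt\eta\},$$
*the algorithm solves the data set with probability at least $1-e^{-\omega}$ over the data.*

If the class probabilities and the Gram matrix of the means do not depend on $d$, the condition reads $\beta\gtrsim\eta$. The network may be misspecified or have redundant units, and $R$ may have spurious or degenerate minima. Weight decay of this size is small enough for the resulting estimators to be consistent.

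**Corollary 2.4.** *Suppose also that $\ell\le B$. On the event of Theorem 2.3, every $\hat\theta$ with $F(\hat\theta)\le\min F+\beta$ satisfies*
$$R(\hat\theta)\le R(\theta)+C\beta\,(1+\|W\|^2+\|b\|^2)\qquad\text{for all }\theta .$$
*Such $\hat\theta$ have posterior mass at least $1-e^{-\omega}$.*

### 2.2. Multi-index models

#### 2.2.1. Data model

Let $x\sim\mathcal N(0,I_d)$. Suppose the conditional law of $y$ depends on $x$ only through its projection $P_Sx$ onto an unknown $k$-dimensional subspace $S$.

#### 2.2.2. Results and discussion

**Theorem 2.5.** *There are a constant $C_0=C_0(k,K,q,B)$ and an algorithm for which the following holds with probability at least $1-e^{-\omega}$. Given any $k$-dimensional subspace $V$, possibly depending on the data, with*
$$\beta\ge C_0\big(\eta+\|P_V-P_S\|_{\rm op}^{2/3}\big),$$
*the algorithm solves the data set.*

For example, suppose that $\mathbb E[h(y)(xx^\top-I)]$ has $k$ eigenvalues bounded away from zero for a known bounded $h$. Its empirical version then supplies a suitable $V$ as soon as $n\ge C(\beta)d$. Damian, Lee and Bruna (2025) give estimators of $S$ for general links, together with lower bounds.

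### 2.3. Obstructions

Call an algorithm *stable* if, uniformly in the labels, its output $W$ is an $o(1)$-Lipschitz function of the data matrix $X\in\mathbb R^{n\times d}$ in Frobenius norm. Lipschitz algorithms are a standard class for hardness results in random optimization (Huang and Sellke, 2022). Up to an event of vanishing probability, they include boundedly many gradient steps.

**Theorem 2.6.** *Let $K=1$ and $U=0$, let $y$ be a uniform sign, and let $n/d\to\alpha$. There are constants $a,\gamma,\alpha_0>0$ such that for $\alpha\ge\alpha_0$, in each case below, the output $\theta$ of any stable algorithm satisfies $F(\theta)\ge\min F+\alpha^{-1/2}$ with probability $1-o(1)$.*

1. *The loss is $\ell(z;y)=1-y\cos z$, and $\beta=a\,\alpha^{-1/2}$.*
2. *The loss is $\ell(z;y)=2+\cos z-y\cos(\gamma z)$, the bias is frozen at $0$, and $\beta=1/2$.*

Both losses satisfy Assumption 2.1. This lower bound concerns stable algorithms only, and does not exclude all polynomial-time algorithms.

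### 2.4. Outline and ideas of proof

Split $W=M+T$, where the rows of $M$ lie in the informative subspace and those of $T$ are orthogonal to it. The proofs of the positive results have three steps.

1. In Section 3 we show that $T$ acts on the population risk as a Gaussian perturbation of the bias, with covariance $Q=TT^\top$. Hence the bulk of the Hessian, twice the derivative in $Q$, and the bias block of the Hessian are the same $K\times K$ matrix.
2. In Section 4 we write $F$ as a convex function of $T$ plus a function of the summary statistics $(M,b,v,Q)$. Fixing these statistics leaves the non-convex constraint $TT^\top=Q$. Wherever $b$ is nearly optimal, step 1 shows that the second term increases with $Q$. This lets us relax the constraint to the convex one $TT^\top\preceq Q$, both for optimization and for sampling.
3. In Section 5 we prove uniform concentration of the empirical Hessian with no factor of $\log d$.

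Section 6 assembles these steps, and Section 7 proves Theorem 2.6.

### 2.5. Global notation

The norm $\|\cdot\|$ is Euclidean or Frobenius. In Sections 3–6, the constants $c,C$ and those hidden in $\lesssim$ depend only on $k,K,q,B$. There we assume $\beta\ge C_0\eta$, with $C_0$ chosen last. In particular, $n\beta^2\ge C_0^2\omega$ and $n\beta\ge C_0d$.

For a $k$-dimensional subspace $V$ with projector $P$, put
$$M=WP,\qquad T=W(I-P),\qquad s=(M,b,v),\qquad Q=TT^\top .$$
Derivatives in $T$ are taken along matrices $A$ with $AP=0$. Let
$$\mathcal D=\{\theta:\beta\|W\|^2+\beta'\|b\|^2\le L\},$$
where the constant $L\ge2B+2$ is fixed in Lemma 4.3. Define $\mathcal D^+$ in the same way with $4L$ in place of $L$. On $\mathcal D^+$ we have $\|W\|\le1/\eta$ and $\|b\|\le n/2$.

## 3. Analysis of the population Hessian

For a function $f$ of $\theta$, define
$$\mathsf Sf(\theta)=\mathbb E f(M,b+Tg,v),\qquad g\sim\mathcal N(0,I_d).$$
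This depends on $T$ only through $Q$. Gaussian integration by parts gives
$$\nabla_T\mathsf Sf=(\nabla_b^2\mathsf Sf)\,T. \tag{3.1}$$
For $Q_0,Q_1\succeq0$ and $Q_t=(1-t)Q_0+tQ_1$, it also gives
$$\mathsf Sf(s,Q_1)-\mathsf Sf(s,Q_0)=\frac12\int_0^1\big\langle\nabla_b^2\mathsf Sf(s,Q_t),\,Q_1-Q_0\big\rangle\,dt. \tag{3.2}$$
Differentiating (3.1) shows that $\nabla_T^2\mathsf Sf$ equals $\nabla_b^2\mathsf Sf\otimes I$ plus a matrix of bounded rank. This is the bulk-and-outlier decomposition of Ben Arous et al. (2023), with the bulk identified as the bias block.

**Definition 3.1.** A function $f$ is *$\Delta$-flat off $V$* if, for every $\theta\in\mathcal D^+$,
$$\|\nabla_Tf-(\nabla_b^2f)T\|\le\Delta(1+\|T\|), \tag{3.3}$$
and, whenever also $\|T\|\le1$,
$$\|\nabla_T^2(f-\mathsf Sf)\|_{\rm op}\vee\|\nabla_b^2(f-\mathsf Sf)\|_{\rm op}\le\Delta. \tag{3.4}$$

The flatness parameters of two functions add when the functions are summed.

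**Lemma 3.2.** *In the mixture model, $R$ is $C\delta$-flat off $V$, where $\delta^2=\|(I-P)\mathbb E[UU^\top](I-P)\|_{\rm op}$. In the multi-index model, $R$ is $C\delta\beta^{-1/2}$-flat off $V$, where $\delta=\|P-P_S\|_{\rm op}$.*

*Proof.* We couple $x$ to a vector $x^\circ$ for which $(I-P)x^\circ$ is a standard Gaussian on $V^\perp$, independent of $(y,Px^\circ)$. The risk $R^\circ$ of $(y,x^\circ)$ then satisfies $R^\circ=\mathsf SR^\circ$, so it is $0$-flat by (3.1). We compare $R$ with $R^\circ$ using $\nabla_b^2R=\mathbb E\nabla^2\ell(Wx+b)$ and
$$\langle\nabla_TR,A\rangle=\mathbb E\langle\nabla\ell(Wx+b),Ax\rangle,\qquad \nabla_T^2R[A,A]=\mathbb E\,\nabla^2\ell(Wx+b)[Ax,Ax].$$
For $\|A\|=1$, Assumption 2.1 and Cauchy–Schwarz show that replacing $x$ by $x^\circ$ changes each of these three quantities by at most
$$C\big(\|W(x-x^\circ)\|_{L^2}+\|A(x-x^\circ)\|_{L^2}\big). \tag{3.5}$$

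*Mixtures.* Take $x^\circ=PU+Z$. Then (3.5) is at most $C\delta(1+\|T\|)$. Moreover $Mx=Mx^\circ$, so $\mathsf SR=\mathsf SR^\circ$. This gives (3.4). Integration by parts in $Z$ yields
$$\nabla_TR-(\nabla_b^2R)T=\mathbb E[\nabla\ell\;U^\top](I-P).$$
The right side has norm at most $B\delta$, which gives (3.3).

*Multi-index models.* Rotating through the principal angles gives an orthogonal $O$ with $OS=V$ and $\|O-I\|_{\rm op}\le\sqrt2\,\delta$. Take $x^\circ=Ox$. On $\mathcal D^+$, (3.5) is $\lesssim\delta(1+\|W\|)\lesssim\delta\beta^{-1/2}$. The same bound holds for the changes in $\nabla_b^2\mathsf SR$ and in
$$\nabla_T^2\mathsf SR[A,A]=\mathbb E\,\nabla^2\ell(Mx+b+Tg)[Ag,Ag].$$
Both (3.3) and (3.4) follow. ∎

## 4. Analysis of the algorithms

In this section the data are fixed. Write $\widehat\Sigma=\frac1n\sum_ix_ix_i^\top$. We prove the following.

**Proposition 4.1.** *Suppose that $\|\widehat\Sigma\|_{\rm op}\le2+B^2$ and that $\widehat R$ is $\beta/8$-flat off $V$. Then an algorithm given $V$ solves the data set.*

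### 4.1. A convex decomposition

Let $\Phi(s,Q)=\mathsf S\widehat R$ and $H(s,Q)=\nabla_b^2\Phi(s,Q)$. Then $F(\theta)=G_s(T)+\Psi_s(TT^\top)$, where
$$G_s(T)=\widehat R(\theta)-\Phi(s,TT^\top)+\frac\beta8\|T\|^2,$$
$$\Psi_s(Q)=\Phi(s,Q)+\frac{3\beta}8\operatorname{tr}Q+\frac\beta2\|M\|^2+\frac{\beta'}2\|b\|^2 .$$
By (3.4), $G_s$ is $\beta/8$-strongly convex on $\{\|T\|\le1\}$ for every $s$ used below. On the same range, $F$, $G$ and $\Psi$ are $O(n)$-Lipschitz in all their arguments.

Call $\theta$ *settled* if
$$\theta\in\mathcal D,\qquad\|T\|\le\tfrac12,\qquad\nabla_b^2\widehat R(\theta)\succeq-\tfrac{3\beta}8I .$$

**Lemma 4.2.** *There is $r_0=c\beta\le1$ with the following property. If $(s,Q^\circ)$ are the statistics of a settled point, then $H(s,Q)+\frac{3\beta}4I\succeq\frac\beta8I$ for all $Q\succeq0$ within distance $r_0$ of $Q^\circ$. For any two such matrices $Q_0\preceq Q_1$,*
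$$\Psi_s(Q_0)\le\Psi_s(Q_1)-\frac\beta{16}\operatorname{tr}(Q_1-Q_0). \tag{4.1}$$

*Proof.* By (3.4), $H(s,Q^\circ)\succeq-\frac\beta2I$. Apply (3.2) to the entries of $\nabla_b^2\widehat R$. Since $\nabla^4\ell$ is bounded, this shows that $H$ is $C$-Lipschitz in $Q$, which gives the first claim. Applying (3.2) to $\widehat R$ then gives (4.1). ∎

**Lemma 4.3.** *Every global minimizer of $F$ is settled. The unsettled points have $\pi$-mass at most $e^{-cn\beta^2}$.*

*Proof.* *Leaving $\mathcal D$.* The measure $\pi$ has density proportional to $e^{-n\widehat R}\le1$ with respect to the prior. Under the prior,
$$\mathbb E\,\frac1n\sum_i\|Wx_i+b\|^2=\frac{K\operatorname{tr}\widehat\Sigma}{n\beta}+\frac K{n\beta'}\lesssim1 .$$
By Jensen's inequality, the normalizing constant is therefore at least $e^{-Cn}$. Under the prior, $n(\beta\|W\|^2+\beta'\|b\|^2)$ is $\chi^2$ with at most $2Kn$ degrees of freedom. Hence $\pi(\mathcal D^c)\le e^{-n}$ for a large enough constant $L$.

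*Negative curvature in the bias.* Let $\mathcal A$ be the set of $\theta\in\mathcal D$ that violate the third condition. At such a point, $\nabla_b^2F$ has a unit eigenvector $e$ with eigenvalue below $-\beta/8$. Take $r^2=\beta/B$. The odd terms cancel in the Taylor expansion, so
$$\tfrac12\big(F(W,b+re,v)+F(W,b-re,v)\big)\le F(\theta)-\frac{\beta r^2}{16}+\frac{Br^4}{24}=F(\theta)-\frac{\beta^2}{48B}.$$
Integrate $e^{-nF}$ over a ball of radius $1/n$ around the better of these two biases, where $F$ is $O(1)$-Lipschitz in $b$. This shows that the conditional density of $b$ given $(W,v)$ is at most $Cn^Ke^{-n\beta^2/(48B)}$ on $\mathcal A$. The biases in $\mathcal D$ occupy volume $O(n^{K/2})$, so $\pi(\mathcal A)\le e^{-cn\beta^2}$.

*Large $T$.* Let $\mathcal A'=\{\theta\in\mathcal D\setminus\mathcal A:\|T\|>1/2\}$. On this set, (3.3) gives
$$\langle T,\nabla_TF\rangle\ge\frac{5\beta}8\|T\|^2-\frac\beta8(1+\|T\|)\|T\|\ge\frac\beta4\|T\|^2 .$$
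Let $C_1\ge1$ be a global bound on $\|\nabla_W^2F\|_{\rm op}$, and put $\tau=\beta/(4C_1)$. On $\mathcal A'$, the map $T\mapsto(1-\tau)T$ lowers $F$ by at least $\tau\beta/32$. Changing variables,
$$\pi(\mathcal A')\le(1-\tau)^{-Kd}e^{-n\tau\beta/32}\le e^{-cn\beta^2}.$$

Finally, a global minimizer lies in $\mathcal D$ because $\min F\le B$. It avoids $\mathcal A\cup\mathcal A'$ because $F$ can be lowered from every point there. ∎

### 4.2. Cells and convex bodies

Choose $h$ of order $c\varepsilon^2/n^4$, with $1/h$ an integer. Partition the space of statistics $(s,Q)$, whose dimension is fixed, into cubes of side $h$. For the cube $j$ with center $(s_j,Q_j)$, put
$$\Gamma_j=Q_j+2KhI,\qquad\mathcal K_j=\{T:TT^\top\preceq\Gamma_j\}.$$
Every $Q$ in the cube satisfies $Q+hI\preceq\Gamma_j\preceq Q+3KhI$.

Call the cube a *cell* if $\Gamma_j\succeq hI$, $\operatorname{tr}\Gamma_j\le1$, and its center satisfies $\beta\|M\|^2+\beta'\|b\|^2\le2L$. There are $J=\mathrm{poly}(n,1/\varepsilon)$ cells. Let $\Theta_j$ be the set of parameters whose statistics lie in cell $j$. These sets cover the settled points. Each $\mathcal K_j=\{\|\Gamma_j^{-1/2}T\|_{\rm op}\le1\}$ is a convex body lying between the balls of radii $\sqrt h$ and $1$.

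We use two standard facts about a Lipschitz convex function $G$ on such a body.

* One can minimize $G$ to additive error $\epsilon$, sample from the measure $\nu\propto e^{-G}$ to total variation $\epsilon$, and estimate $\int e^{-G}$ to relative error $\epsilon$ with probability $1-\epsilon$. The time is polynomial in the dimension, the Lipschitz constant, $1/h$ and $1/\epsilon$ (Grötschel, Lovász and Schrijver, 1988; Lovász and Vempala, 2006).
* If $\Omega_1,\Omega_2,\Omega_3$ partition a convex body of diameter $D$, then (Lovász and Simonovits, 1993)
$$\nu(\Omega_2)\ge\frac{\operatorname{dist}(\Omega_1,\Omega_3)}D\min\{\nu(\Omega_1),\nu(\Omega_3)\}. \tag{4.2}$$

Evaluating $G_s$ requires the $K$-dimensional Gaussian integral $\Phi$. Replacing its covariance by $Q+h^2I$ changes its value and its $T$-Hessian by $O(h)$. The resulting integrand and its first two $T$-derivatives are $\mathrm{poly}(n,1/h)$-Lipschitz, with Gaussian tails. A Riemann sum of polynomial size therefore gives an explicit convex function within $O(h)$ of $G_s$. Using it changes objective values by $O(h)$ and densities by factors $1+O(nh)$. The bounds below absorb these errors.

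### 4.3. Optimization

For each cell, compute $T_j\in\mathcal K_j$ minimizing $G_{s_j}$ to within $O(h)$. Return the point $(s_j,T_j)$ with the least value of $F$.

To prove correctness, let $(s^*,T^*)$ be a global minimizer and let $Q^*=T^*T^{*\top}$. By Lemma 4.3 this point is settled, so it lies in some $\Theta_j$. By Lemma 4.2,
$$\Lambda:=H(s^*,Q^*)+\tfrac{3\beta}4I\succeq0 .$$
By (3.1), the equation $\nabla_TF=0$ says that $T^*$ is a critical point of $G_{s^*}(T)+\frac12\langle\Lambda,TT^\top\rangle$. This function is $\beta/8$-strongly convex. Hence, for $T\in\mathcal K_j$,
$$G_{s^*}(T)-G_{s^*}(T^*)\ge\frac\beta{16}\|T-T^*\|^2-\frac12\langle\Lambda,\Gamma_j-Q^*\rangle\ge\frac\beta{16}\|T-T^*\|^2-Ch .$$
Since $T^*\in\mathcal K_j$, the left side is $O(nh)$ at $T=T_j$. Thus $\|T_j-T^*\|^2\lesssim nh/\beta\le n^2h$, and
$$F(s_j,T_j)-\min F\le Cn^2\sqrt h\le\varepsilon .$$

### 4.4. Sampling

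Let $I_j$ be the projection of cell $j$ onto the $s$-coordinates. Define a probability measure $\nu_j$ by drawing $s$ uniformly from $I_j$ and, independently, drawing $T$ from the log-concave density proportional to $e^{-nG_{s_j}}$ on $\mathcal K_j$. Put
$$p_j=\nu_j(\Theta_j),\qquad \mathcal Z_j=\operatorname{vol}(I_j)\,e^{-n\Psi_{s_j}(\Gamma_j)}\int_{\mathcal K_j}e^{-nG_{s_j}} .$$
The Lipschitz bounds give
$$e^{-nF}\,d\theta=(1+O(n^2h))\,\mathcal Z_j\,d\nu_j\qquad\text{on }\Theta_j. \tag{4.3}$$
The set $\Theta_j$ occupies only a thin corner of $I_j\times\mathcal K_j$. The next lemma shows that $\nu_j$ nevertheless charges it whenever $\pi$ does.

**Lemma 4.4.** *If $\Theta_j$ contains a settled point and $\pi(\Theta_j)\ge e^{-n\beta r_0/128}$, then $p_j\ge\pi(\Theta_j)/12$.*

*Proof.* For $T\in\mathcal K_j$, let $t(T)=\operatorname{tr}(\Gamma_j-TT^\top)$. This bounds $\|\Gamma_j-TT^\top\|$ from above. Partition $\mathcal K_j$ into
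$$\Omega_1=\{t\le r_0/4\},\qquad\Omega_2=\{r_0/4<t<r_0/2\},\qquad\Omega_3=\{t\ge r_0/2\}.$$
Since $\Theta_j\subset I_j\times\Omega_1$, we have $p_j\le\nu_j(\Omega_1)$.

On $I_j\times(\Omega_1\cup\Omega_2)$, (4.1) and the Lipschitz bounds give
$$e^{-nF}d\theta\ge\tfrac12e^{n\beta t/16}\mathcal Z_j\,d\nu_j .$$
The left side has total mass $\mathcal Z$, and $\mathcal Z\le2\mathcal Z_jp_j/\pi(\Theta_j)$ by (4.3). Integrating over $\Omega_1$ and over $\Omega_2$, we obtain
$$\nu_j(\Omega_1)\le\frac{4p_j}{\pi(\Theta_j)},\qquad\nu_j(\Omega_2)\le\frac{4p_j\,e^{-n\beta r_0/64}}{\pi(\Theta_j)}<\frac{r_0}{16}\,\nu_j(\Omega_1).$$
The last step uses the hypothesis on $\pi(\Theta_j)$ and $n\beta^2\ge C_0^2\log(en)$.

The function $t$ is $2$-Lipschitz, and $\mathcal K_j$ has diameter at most $2$. So (4.2) gives
$$\nu_j(\Omega_2)\ge\frac{r_0}{16}\min\{\nu_j(\Omega_1),\nu_j(\Omega_3)\}.$$
This forces $\nu_j(\Omega_3)<\nu_j(\Omega_1)$. Therefore $1\le3\nu_j(\Omega_1)\le12p_j/\pi(\Theta_j)$. ∎

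*Proof of Proposition 4.1.* Optimization was treated in Section 4.3. For the other two tasks, assume $\varepsilon\le1/48$ and proceed as follows.

1. For each cell, compute an estimate $\widehat{\mathcal Z}_j$ of $\mathcal Z_j$ with relative error $\varepsilon$. By sampling from $\nu_j$, compute an estimate $\hat p_j$ of $p_j$ with additive error $\varepsilon^2/J$.
2. Retain the cells with $\hat p_j\ge\varepsilon/(24J)$. Estimate $\mathcal Z$ by the sum of $\widehat{\mathcal Z}_j\hat p_j$ over them.
3. Choose a retained cell with probability proportional to $\widehat{\mathcal Z}_j\hat p_j$. Draw from $\nu_j$ until the draw lies in $\Theta_j$, and return that draw.

Every retained cell has $p_j\ge\varepsilon/(48J)$. Step 3 can therefore be stopped after polynomially many draws, and all failure probabilities and subroutine errors can be made to sum to at most $\varepsilon$.

By (4.3), each retained cell satisfies $\widehat{\mathcal Z}_j\hat p_j=(1+O(\varepsilon))\mathcal Z\pi(\Theta_j)$. Moreover, $\nu_j(\cdot\mid\Theta_j)$ is within $O(\varepsilon)$ of $\pi(\cdot\mid\Theta_j)$.

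It remains to bound the mass that is not retained. Since $\varepsilon\ge e^{-\omega}$ and $n\le e^\omega$, we have $\varepsilon/J\ge e^{-C\omega}\ge e^{-n\beta r_0/128}$. By Lemma 4.4, every cell of mass at least $\varepsilon/J$ that contains a settled point is retained. By Lemma 4.3, the remaining mass is at most $\varepsilon+e^{-cn\beta^2}\le2\varepsilon$. Both outputs thus have error $O(\varepsilon)$. Running the algorithm with a small constant multiple of $\varepsilon$ completes the proof. ∎

## 5. Concentration of the Hessian

**Lemma 5.1.** *Let $\xi=(x,1)$. Let $f$ be the constant $1$, an entry of $\nabla\ell$ or $\nabla^2\ell$, or $\ell$ itself if $\ell\le B$. In either data model, with probability at least $1-e^{-\omega}$,*
$$\Big\|\frac1n\sum_if(Wx_i+b;v,y_i)\,\xi_i\xi_i^\top-\mathbb E\big[f(Wx+b;v,y)\,\xi\xi^\top\big]\Big\|_{\rm op}\lesssim\eta$$
*simultaneously for all such $f$ and all $\theta$ with $\|W\|\le1/\eta$ and $\|b\|\le n$.*

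*Proof.* Write $f_i(\theta)=f(Wx_i+b;v,y_i)$. It suffices to bound the quadratic form on a $1/4$-net $\mathcal U$ of the unit sphere. Let $\mathcal N$ be a net of the parameter set, with accuracy $\eta^2$ in $(W,b)$ and $n^{-3}$ in $v$. Then $\log(|\mathcal U||\mathcal N|)\lesssim\omega$.

The variables $f_i(\theta')(u\cdot\xi_i)^2$ and $(u\cdot\xi_i)^2\mathbf 1\{|u\cdot\xi_i|>1/\eta\}$ are uniformly sub-exponential. By Bernstein's inequality and a union bound, all their averages for $(u,\theta')\in\mathcal U\times\mathcal N$ are within $C\eta$ of their means, with the stated probability. The second variable has mean $O(\eta^2)$. The case $f=1$ gives $\|\frac1n\sum_i\xi_i\xi_i^\top\|_{\rm op}\lesssim1$.

Given $\theta$, let $\theta'$ be a nearest net point and put $e_i=|f_i(\theta)-f_i(\theta')|$. Assumption 2.1 gives $e_i\le2B$ and $\frac1n\sum_ie_i^2\lesssim\eta^4$. For $u\in\mathcal U$, Cauchy–Schwarz then yields
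$$\frac1n\sum_ie_i(u\cdot\xi_i)^2\le\frac1{\eta n}\sum_ie_i|u\cdot\xi_i|+\frac{2B}n\sum_i(u\cdot\xi_i)^2\mathbf 1\{|u\cdot\xi_i|>1/\eta\}\lesssim\eta .$$
The same estimate holds in expectation, which extends the bound from $\theta'$ to $\theta$. ∎

**Corollary 5.2.** *On this event, $\widehat R-R$ is $C\eta$-flat off every $V$.*

*Proof.* The blocks of the matrices in Lemma 5.1 show that $\nabla_W$, $\nabla_W^2$ and $\nabla_b^2$ of $\widehat R-R$ all have norm $O(\eta)$. It remains to bound the smoothed terms in (3.4). For $\|T\|\le1$ and $\|A\|=1$,
$$\nabla_T^2\mathsf S(\widehat R-R)[A,A]=\mathbb E_g\,\nabla_b^2(\widehat R-R)(M,b+Tg,v)[Ag,Ag].$$
Its absolute value is $\lesssim\eta+\mathbb P(\|Tg\|>n/2)^{1/2}\lesssim\eta$. The bound on $\nabla_b^2\mathsf S(\widehat R-R)$ is the same. ∎

## 6. Proofs of main theorems

We work on the event of Lemma 5.1, on which $\|\widehat\Sigma\|_{\rm op}\le2+B^2$.

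*Proof of Theorem 2.3.* Let $V$ be the top $k$-dimensional eigenspace of $\widehat\Sigma$, and let $\Sigma_U=\mathbb E[UU^\top]$. We have $\|\widehat\Sigma-I-\Sigma_U\|_{\rm op}\lesssim\eta$, and $\Sigma_U\succeq0$ has rank at most $k$. Weyl's inequality gives $\|(\widehat\Sigma-I)(I-P)\|_{\rm op}\lesssim\eta$. Hence
$$\|\Sigma_U(I-P)\|_{\rm op}\lesssim\eta .$$
This implies $\delta^2\lesssim\eta$. Since $\kappa\Sigma_U\preceq\Sigma_U^2$, it also implies $\delta^2\lesssim\eta^2/\kappa$. By Lemma 3.2 and Corollary 5.2, $\widehat R$ is $C(\eta+\delta)$-flat off $V$. This parameter is at most $\beta/8$ for large $C_0$, so Proposition 4.1 applies. ∎

*Proof of Theorem 2.5.* By the same two results, $\widehat R$ is $C(\eta+\delta\beta^{-1/2})$-flat off $V$. The hypothesis makes this parameter at most $\beta/8$, so Proposition 4.1 applies. ∎

*Proof of Corollary 2.4.* Lemma 5.1 gives $|\widehat R-R|\lesssim\eta$ on $\mathcal D$, and $\hat\theta\in\mathcal D$. For $\theta\in\mathcal D$, the claim follows from $\widehat R(\hat\theta)\le F(\theta)+\beta$. For $\theta\notin\mathcal D$, it follows from $R\le B$.

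Consider a neighborhood of a minimizer, of radius $c\beta$ in $W$ and $cn^{-2}$ in $(b,v)$. On it, $F\le\min F+\beta/2$, and its volume is at least $e^{-C\omega}\operatorname{vol}(\mathcal D)$. Therefore
$$\pi(F>\min F+\beta)\le e^{C\omega-n\beta/2}+e^{-n}\le e^{-\omega}.\qquad∎$$

## 7. Obstructions for stable algorithms

We use an overlap gap argument for several correlated instances, a method developed by Gamarnik and Sudan (2017), Rahman and Virág (2017), and Huang and Sellke (2022). Constants in this section are universal. Put
$$\zeta=\alpha^{-1/2},\qquad\chi(w)=\frac1n\sum_iy_ie^{\mathrm i\,w\cdot x_i}.$$
For fixed signs $y_i$, a fixed $u\in\mathbb R^d$ and $t\ge1$, symmetrization and contraction give
$$\mathbb E\sup_{\|w-u\|\le t,\ |b|\le\pi}\Big|\frac1n\sum_iy_i\big(\cos(w\cdot x_i+b)-\mathbb E\cos(w\cdot x+b)\big)\Big|\le Ct\zeta. \tag{7.1}$$
By bounded differences, the supremum obeys such a bound with probability $1-o(1)$. For random labels, the subtracted means contribute $o(1)$.

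**Lemma 7.1.** *Fix a sufficiently large $\rho$, and suppose $\zeta\log\rho\le c$. Each of the following holds with probability $1-o(1)$.*

*(a) $\max_{\|w\|=\rho}\operatorname{Re}\chi(w)\ge c\zeta\sqrt{\log\rho}$.*

*(b) The output $w$ of any stable algorithm with values in $\{\|w\|\le\rho\}$ satisfies $|\chi(w)|\le C\zeta\sqrt{\log\log\rho}$.*

*Proof.* (a) A volume bound gives $\lceil\rho^{d/2}\rceil$ points on the sphere with $\|w\pm w'\|\ge1$ for all distinct pairs. For each pair,
$$\mathbb E(\cos w\cdot x-\cos w'\cdot x)^2\ge1-e^{-1/2}-e^{-\rho^2}\ge\tfrac13 .$$
By Hoeffding's inequality and a union bound, the vectors $(\cos w\cdot x_i)_{i\le n}$ are $\sqrt n/2$-separated with probability $1-o(1)$.

The Sudakov minoration for Bernoulli processes (Talagrand, 2014) states that $N$ vectors $t\in[-1,1]^n$ with separation $\sigma$ satisfy $\mathbb E_y\max_t\,y\cdot t\ge c\min\{\sigma\sqrt{\log N},\sigma^2\}$. Together with bounded differences in $y$, this proves (a).

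(b) Condition on labels whose average is $o(1)$. Let $m=\lceil\log\rho\rceil$ and $r^2=1+2\log m$. From independent Gaussian matrices, form
$$X^j=\sqrt\tau\,\widetilde X^0+\sqrt{1-\tau}\,\widetilde X^j,\qquad 1\le j\le m.$$
Let $w^j$ and $\chi^j$ be the corresponding outputs and fields, and put
$$v_{jl}=\|w^j\|^2+\|w^l\|^2-2\tau\,w^j\cdot w^l\ \ge\ \tfrac12\|w^j-w^l\|^2 .$$
By stability and Gaussian concentration, for $j\ne l$ the variable $v_{jl}$ is within $o(1)$ of its mean $D(\tau)$, with probability $1-o(1)$. The function $D$ is continuous, and $D(1)=0$. If $D(0)\le r^2$, then $\|w\|\le r$ with probability $1-o(1)$, and (7.1) proves the claim.

Otherwise, choose $\tau$ with $D(\tau)=r^2$. With probability $1-o(1)$, the outputs then satisfy $v_{jl}\ge r^2-1$ for all $j\ne l$. They also all lie within $3r$ of one point $u$ of a fixed $1$-net of the ball. This net has at most $(3\rho)^d$ points.

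For each $u$, consider the functions $\frac ym\sum_j\cos(w^j\cdot x^j+b_j)$, indexed by deterministic tuples with these two properties and by $|b_j|\le\pi$. Since $v_{jl}=\operatorname{Var}(w^j\cdot x^j-w^l\cdot x^l)$, their second moments are at most
$$\mathbb E\Big|\frac1m\sum_je^{\mathrm i(w^j\cdot x^j+b_j)}\Big|^2\le\frac1m+e^{-(r^2-1)/2}=\frac2m .$$
By (7.1), the supremum $Y_u$ of their centered empirical averages has mean at most $Cr\zeta$.

For functions bounded by $1$ with variance at most $\sigma^2$, Talagrand's inequality (Massart, 2000) gives $Y_u\le2\mathbb EY_u+C(\sigma\sqrt{t/n}+t/n)$ with probability $1-e^{-t}$. Take $t=2d\log(3\rho)$ and a union bound over $u$. Optimizing the phases $b_j$, we obtain
$$\frac1m\sum_j|\chi^j(w^j)|\le C\Big(r\zeta+\zeta\sqrt{\frac{\log\rho}m}+\zeta^2\log\rho\Big)\le C'r\zeta .$$
Finally, $X\mapsto|\chi(w(X))|$ is $o(1)$-Lipschitz on the event $\{\|X\|_{\rm op}\le3\sqrt n\}$, which has probability $1-o(1)$. It therefore concentrates around a deterministic value, common to all $m$ copies. By the last display, that value is at most $C'r\zeta+o(1)$. ∎

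*Proof of Theorem 2.6.* Projecting an output onto a ball preserves stability. All bounds below hold with probability $1-o(1)$, once $\alpha$ is large in terms of $a$ and $\gamma$.

(1) Here
$$F(w,b)=1-\operatorname{Re}\big(e^{\mathrm ib}\chi(w)\big)+\frac{a\zeta}2\|w\|^2+\frac{\beta'}2b^2 .$$
Lemma 7.1(a), with $\rho=a^{-1/2}$ and $b=0$, gives
$$\min F\le1-c\zeta\sqrt{\log(1/a)}+\zeta/2 .$$
By (7.1) on finitely many dyadic scales, together with $|\chi|\le1$, we have $|\chi(w)|\le C\zeta\|w\|$ for all $\|w\|\ge1$. Hence $F\ge1$ when $\|w\|\ge2C/a$. For smaller outputs, Lemma 7.1(b) gives
$$F\ge1-C'\zeta\sqrt{\log\log(1/a)}.$$
For small $a$, the gap exceeds $\zeta$ in both cases.

(2) Let $\varphi(t)=2+e^{-t^2/2}+t^2/4$. Its minimum $\varphi_*<3$ is attained at $t_*=\sqrt{2\log2}$. By (7.1) with all signs equal to $1$,
$$F(w)=\varphi(\|w\|)-\operatorname{Re}\chi(\gamma w)+O(\zeta)\qquad\text{uniformly for }\|w\|\le4 .$$
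Lemma 7.1(a), with $\rho=\gamma t_*$, gives $\min F\le\varphi_*+C\zeta-c\zeta\sqrt{\log\gamma}$.

An output with $\|w\|>4$ has $F\ge4$. For any other output, Lemma 7.1(b) applied to $\gamma w$ gives $F\ge\varphi_*-C\zeta\sqrt{\log\log\gamma}$. For large $\gamma$, the gap again exceeds $\zeta$. ∎
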